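# Velocity Regularity for Flow Matching near a Manifold by Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching produces samples by integrating a velocity field, and the Jacobian of that field governs how errors propagate. For a target obtained by adding small Gaussian noise to a density on a compact $C^3$ manifold, Xu, Yu and Fukumizu gave two bounds on this Jacobian near the manifold. The first controls its norm by the inverse noise scale. The second separates tangential growth, normal contraction and mixed coupling. We give a short proof of both, with the same hypotheses and envelopes. The norm bound follows from a sum over concentric shells. The directional bound follows from one integration by parts on the manifold, tested against constant and linear functions. No expansion of the smoothed density is needed. The argument also closes a regularity gap: an intermediate Hessian estimate in the original proof fails for some $C^3$ manifolds, although both theorems hold.

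## 1 Introduction

Flow matching (FM) [2, 10] carries Gaussian noise to a target law along an ordinary differential equation. A basic model of low-dimensional data takes the target to be $\nu_\sigma=(f\operatorname{Vol}_{\mathcal M})*\mathcal N(0,\sigma^2I_d)$, where $f$ is a density on a compact submanifold $\mathcal M\subset\mathbb R^d$. Wasserstein error bounds for FM depend exponentially on a time-integrated Lipschitz constant [4], so the behavior of the population velocity $v_t^\star$ as $\sigma\to0$ matters.

Put $\sigma_t^2=(1-t)^2+t^2\sigma^2$. The two main theorems of Xu, Yu and Fukumizu [18, Theorems 3.2 and 4.4] give $\|\nabla_xv_t^\star\|_{\rm op}=O(1/\sigma_t)$ near $\mathcal M$ and describe the tangential, normal and mixed blocks of this matrix. We ask: *can these bounds be obtained without computing the asymptotics of the smoothed density?*

**The cost of expanding the density.** The directional proof in [18] applies Laplace's method in a finite atlas, controls the remainder with two derivatives, glues the local expansions, and converts Fermi derivatives to ambient ones. The related Hessian expansion in [6] also differentiates a density expansion, for the uniform law on a $C^6$ manifold. This route uses extra smoothness. The leading amplitude contains the second fundamental form, which on a $C^3$ manifold need only be $C^1$.

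**First-order covariance limits are known.** The Jacobian is an affine function of a posterior covariance [4, 8, 18]. At noise level $\varepsilon$, the leading term of this covariance is known with error $O(\varepsilon^3|\log\varepsilon|^3)$ on a fixed tube [9]. Its mixed block is known to be $o(\varepsilon^3)$ on a tube of width $O(\varepsilon)$ under weaker smoothness [12]. The directional theorem needs a mixed block of order $\varepsilon^4$ on a fixed tube.

**Our contributions: a moment bound and a linear equation for the covariance.**

1. **Short proofs of both theorems** (Sections 3–4). A shell sum bounds all posterior moments at every noise level, which gives the norm bound. A Stein identity on $\mathcal M$ then gives a linear equation for the covariance. One Cauchy–Schwarz estimate of its error handles the tangential and mixed blocks together. The idea of replacing Laplace's method by a Stein identity comes from Bayesian asymptotics [17, 16].
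2. **The score Hessian at $C^3$ regularity** (Section 5). The same equation gives a corrected form of [18, Proposition 4.2], and an example shows that the correction is necessary. This part is not used to prove the two theorems.

Beyond calculus on submanifolds, we use only Federer's reach inequality and the volume growth of balls. We use no result of [18].

**Organization.** Section 2 fixes the model. Sections 3 and 4 state the two theorems and the estimates behind them. Section 5 treats the score, and Section 6 discusses scope. Appendix A reviews related work. Appendices B and C contain the complete proofs of the two theorems, and Appendix D proves the results of Section 5.

## 2 Setup and posterior representation

### 2.1 Geometric model

The hypotheses are those of [18].

**Assumption 1** (Manifold regularity). The set $\mathcal M\subset\mathbb R^d$ is a $k$-dimensional embedded $C^3$ submanifold, compact and without boundary. Its reach is $\tau>0$, and its second fundamental form satisfies $\|\mathrm{II}\|_{\rm op}\le\kappa\le1/\tau$.

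**Assumption 2** (Intrinsic density). The measure $\mu:=f\operatorname{Vol}_{\mathcal M}$ is a probability measure, with $0<f_{\min}\le f\le f_{\max}$ and $\log f\in C^2(\mathcal M)$.

**Assumption 3** (Tube thickness). The target is $\nu_\sigma:=\mu*\mathcal N(0,\sigma^2I_d)$, with $0<\sigma<\min\{1,\tau/4\}$.

Write $P_T(y)$ and $P_N(y)$ for the orthogonal projections onto $T_y\mathcal M$ and $N_y\mathcal M$. We take $k\ge1$; for a finite set the arguments apply with $P_T=0$ and no tangential estimate is needed. Set
$$R_{\mathcal M}:=\max_{y\in\mathcal M}\|y\|,\qquad \mathcal M_r:=\{z:\operatorname{dist}(z,\mathcal M)<r\}.$$
Each $z\in\mathcal M_\tau$ has a unique nearest point $y_0\in\mathcal M$. Once $z$ is fixed, we abbreviate
$$\rho:=z-y_0,\qquad P:=P_T(y_0),\qquad Q:=P_N(y_0).$$
The vector $\rho$ is normal at $y_0$. The shape operator $S$ on $T_{y_0}\mathcal M$ is defined by $\langle Su,v\rangle=\langle\rho,\mathrm{II}_{y_0}(u,v)\rangle$. It is symmetric, with $\|S\|_{\rm op}\le\kappa\|\rho\|<1$.

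We quote two standard facts. The first is Federer's inequality [7, Theorem 4.18]:
$$\|P_N(y)(y'-y)\|\le\frac{\|y'-y\|^2}{2\tau},\qquad y,y'\in\mathcal M. \tag{1}$$
The second is that Euclidean balls centered on $\mathcal M$ satisfy $c_kf_{\min}s^k\le\mu(B(y,s))\le c_k'f_{\max}s^k$ for $s\le\tau/4$, with positive constants $c_k,c_k'$ depending only on $k$ [1, Lemma B.7]. Since $\mu$ has mass one, $\mu(B(y,s))$ is comparable to $\min\{s,\tau/4\}^k$ for all $s>0$. Hence, for some $N=N(k,\tau,f_{\min},f_{\max})$,
$$\mu(B(y,js))\le Nj^k\,\mu(B(y,s)),\qquad y\in\mathcal M,\quad s>0,\quad j\ge1. \tag{2}$$

### 2.2 Flow matching

Let $Y\sim\mu$ and $X_0,\xi\sim\mathcal N(0,I_d)$ be independent. Define
$$X_1:=Y+\sigma\xi,\qquad X_t:=(1-t)X_0+tX_1,\qquad v_t^\star(x):=\mathbb E[X_1-X_0\mid X_t=x].$$
Let $p_t$ be the density of $X_t$, and put
$$\lambda_t:=\frac{(1-t)-t\sigma^2}{\sigma_t^2}.$$
This is the quantity called $\lambda_N^{\rm flat}(t)$ in [18]. The following identity is known [8, 18], and we rederive it in Appendix B.

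**Proposition 2.1.** *Under Assumptions 1–3, for $t\in[0,1]$ and $x\in\mathbb R^d$,*
$$\nabla_xv_t^\star(x)=-\lambda_tI_d+\frac{t(1-t)}{\sigma_t^4}\operatorname{Cov}(Y\mid X_t=x). \tag{3}$$

For $z\in\mathbb R^d$ and $\varepsilon>0$, let $\mathbb E_{z,\varepsilon}$ denote expectation when $Y$ has the law proportional to
$$e^{-\|y-z\|^2/(2\varepsilon^2)}\,\mu(\mathrm dy), \tag{4}$$
and let $\Sigma_{z,\varepsilon}$ be its covariance. For $t>0$, Bayes' rule identifies the law of $Y$ given $X_t=x$ with (4) at $z=x/t$ and $\varepsilon=\sigma_t/t$.

## 3 Velocity Lipschitz regularity

The posterior lies at distance $O(\varepsilon)$ from the nearest point, in every moment.

**Proposition 3.1** (Posterior moments). *Under Assumptions 1–2, fix $\varrho\in(0,\tau)$ and $m\ge1$. There is $C_m=C_m(\varrho,k,\tau,f_{\min},f_{\max})$ such that, for all $z\in\mathcal M_\varrho$ and all $\varepsilon>0$,*
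$$\mathbb E_{z,\varepsilon}\|Y-y_0\|^m\le C_m\varepsilon^m. \tag{5}$$
*In particular, $\|\Sigma_{z,\varepsilon}\|_{\rm op}\le C_2\varepsilon^2$.*

*Proof sketch.* By (1), the weight in (4), divided by its value at $y_0$, lies between two Gaussian weights centered at $y_0$ on all of $\mathcal M$. Sum over shells of width $\varepsilon$ using (2). The computation is in Appendix B. □

Inserting this bound in (3) gives the first theorem.

**Theorem 3.2** (Velocity Jacobian bound). *Under Assumptions 1–3, fix $0<r<\varrho<\tau$ and let $t_{\rm tube}:=(R_{\mathcal M}+r)/(R_{\mathcal M}+\varrho)$. Suppose that either $t\in[0,t_{\rm tube})$ and $x\in\mathbb R^d$, or $t\in[t_{\rm tube},1]$ and $x\in\mathcal M_r$. Then*
$$\|\nabla_xv_t^\star(x)\|_{\rm op}\le\frac{C_{\mathcal M}(r)}{\sigma_t},\qquad C_{\mathcal M}(r):=1+\max\Big\{\frac{\operatorname{diam}(\mathcal M)^2}{4(1-t_{\rm tube})^2},\ \frac{C_2}{t_{\rm tube}}\Big\}. \tag{6}$$
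*For $r\le\varrho/2$, the constant $C_{\mathcal M}(r)$ is bounded in terms of $\varrho,\mathcal M,f$ alone.*

This contains [18, Theorem 3.2], which also assumes $r<\tau/4$, $\varrho<\tau/2$, and smallness of $\sigma_t/t$ when $t\ge t_{\rm tube}$.

## 4 Anisotropic velocity structure

By (1) and (5), the tangential part of $Y-y_0$ has size $\varepsilon$ and the normal part has size $\varepsilon^2$. This bounds the mixed covariance only by $O(\varepsilon^3)$. The missing power of $\varepsilon$ comes from the following identity.

Let $b:=\Delta_{\mathcal M}y+\nabla_{\mathcal M}\log f$, where the Laplace–Beltrami operator acts on each coordinate of $y$. The first term is the mean curvature vector. Under Assumptions 1–2, $b$ belongs to $C^1(\mathcal M;\mathbb R^d)$.

**Lemma 4.1** (Stein identity). *Put $F(y):=P_T(y)(y-z)-\varepsilon^2b(y)$. For every $g\in C^1(\mathcal M)$,*
$$\mathbb E_{z,\varepsilon}[g(Y)F(Y)]=\varepsilon^2\,\mathbb E_{z,\varepsilon}[\nabla_{\mathcal M}g(Y)]. \tag{7}$$

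**Proposition 4.2** (Posterior covariance blocks). *Under Assumptions 1–2, fix $r_0\in(0,\tau)$. There is $K=K(r_0,\mathcal M,f)>0$ such that, for $z\in\mathcal M_{r_0}$ and $0<\varepsilon\le1$, one has $\|\mathbb E_{z,\varepsilon}Y-y_0\|\le K\varepsilon^2$ and*
$$\frac{\Sigma_{z,\varepsilon}}{\varepsilon^2}=(I-S)^{-1}P+\Gamma,\qquad \|\Gamma\|_{\rm op}\le K(\varepsilon^2+\|\rho\|\varepsilon),\qquad \|\Gamma Q\|_{\rm op}\le K\varepsilon^2. \tag{8}$$

*Proof sketch.* Up to a small error, $PF(y)$ is affine in $y$ with linear part $(I-S)P$. Thus (7) is an equation for the mean when $g=1$, and an equation for the covariance when $g$ is a centered linear function. The full proof is in Appendix C. □

Following [18], define
$$t^\star:=\frac1{1+\sigma},\qquad t^\dagger:=\frac{1-\sigma^2/2}{1+\sigma^2}.$$
Substituting (8) in (3) gives the second theorem.

**Theorem 4.3** (Anisotropic velocity Jacobian). *Under Assumptions 1–3, fix $0<r\le r_0<\tau/4$. There are $C_{\rm sc}<\infty$ and $\sigma_0\in(0,1/2]$, depending only on $r_0,\mathcal M,f$, with the following property. Let $\sigma\le\sigma_0$, $t\in[t^\star,t^\dagger]$ and $x/t\in\mathcal M_r$, and let $y_0$ be the point of $\mathcal M$ nearest to $x/t$. Then, for all $u\in T_{y_0}\mathcal M$ and $w\in N_{y_0}\mathcal M$,*
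$$\langle u+w,\nabla_xv_t^\star(x)(u+w)\rangle\le L_T(t)\|u\|^2-\frac{\lambda_t}2\|w\|^2+2c_{TN}(t)\|u\|\|w\|, \tag{9}$$
*where*
$$L_T(t):=2+C_{\rm sc}\sigma+\frac{8\kappa r}{3\sigma_t},\qquad c_{TN}(t):=2C_{\rm sc}\sigma_t.$$

This is [18, Theorem 4.4], including its numerical coefficients. There too, $C_{\rm sc}$ is an unspecified constant depending only on $r_0,\mathcal M,f$.

## 5 Application: the score and its Hessian

In [18] the velocity bound is deduced from an expansion of the score Hessian. Here that expansion is a by-product.

**Corollary 5.1.** *Under Assumptions 1–3, let $r_0$ and $K$ be as in Proposition 4.2. If $t\in[t^\star,1]$, $\sigma_t\le t$ and $z=x/t\in\mathcal M_{r_0}$, then*
$$\Big\|\nabla\log p_t(x)+\frac{t\rho}{\sigma_t^2}\Big\|\le2K,\qquad \nabla^2\log p_t(x)=\frac{S(I-S)^{-1}P-Q}{\sigma_t^2}+\Xi,$$
*where $\|\Xi Q\|_{\rm op}\le4K$ and $\|\Xi\|_{\rm op}\le4K(1+\|\rho\|/\sigma_t)$.*

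This recovers estimates (13), (15) and (16) of [18, Proposition 4.2]. Estimate (14) there asserts that $P\Xi P$ is bounded on a fixed tube, uniformly in $\sigma$. Corollary 5.1 gives such a bound when $\|\rho\|=O(\sigma_t)$. On a fixed tube it can fail.

**Proposition 5.2.** *For every $\gamma\in(0,1)$ there is a closed embedded $C^3$ curve in $\mathbb R^2$, tangent to $e_1$ at the origin, with the following property. Take $f$ uniform and fix $z=\delta e_2$ with $0<\delta<\tau$. Then $y_0=0$ and $S=0$, but for some $c>0$ and all sufficiently small $\sigma$,*
$$\langle e_1,\nabla^2\log p_1(z)\,e_1\rangle\ge c\,\sigma^{\gamma-1}.$$

The power of $\sigma_t$ in Corollary 5.1 therefore cannot be improved over the class of $C^3$ manifolds. Theorem 4.3 is unaffected, because the additional error is proportional to $\|\rho\|\le r$ and fits inside the term $8\kappa r/(3\sigma_t)$.

## 6 Discussion

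Both Jacobian theorems follow from the moment bound (5) and the identity (7). The normalizing constant of the posterior is never evaluated, and no remainder is differentiated. The pointwise estimates hold on all of $\mathcal M$, so there are no cutoffs or far-field terms. The smoothness hypotheses enter through the two conditions $P_T\in C^2$ and $b\in C^1$, which Assumptions 1–2 supply directly.

As in [18], the late-time bounds hold only in a tube, and $C_{\rm sc}$ is not explicit. We have not revisited the stability and estimation results of [18, Section 5].

## A Related work

The two theorems, the time window and the envelopes are due to Xu, Yu and Fukumizu [18]. Our passage from covariance decay to Theorem 3.2 follows theirs, as does the elementary arithmetic on the window $[t^\star,t^\dagger]$. Stéphanovitch [14, Section 5.2] discusses the expected tangential–normal splitting of the drift and examines the sphere. Concentration of the posterior at the nearest point appears in [13] and, with rates, in [15]. Those arguments, like the one in [18], split the integral into a near part and a far part. The shell sum used here is a standard device for doubling measures.

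The leading term in (8) is the derivative of the nearest-point projection. Kharitenko et al. [9, Theorem 1] obtain it by Laplace's method for a $C^3$ manifold with a $C^3$ density, with $\|\Gamma\|_{\rm op}=O(\varepsilon|\log\varepsilon|^3)$. The Hessian expansion of Chen, Li and Yao [6, Theorem 3.5] amounts to $\|\Gamma\|_{\rm op}=O(\varepsilon^2)$ for the uniform law on a $C^6$ manifold. Qiao and Yao [12, Eq. (3.7)] need only a $C^2$ manifold and a continuous density. For $\|\rho\|=O(\varepsilon)$, they obtain mixed and normal covariance blocks of orders $o(\varepsilon^3)$ and $O(\varepsilon^4)$. Brosse and Dalalyan [5] derive boundary-layer expansions of the score and its derivatives. None of these statements gives (8) under Assumptions 1–2.

Lemma 4.1 is an instance of the usual Stein identity on a closed Riemannian manifold [3, 11]. Woodroofe [17] and Weng [16] use the Gaussian Stein identity to expand Euclidean posteriors. To our knowledge, the new step here is to apply the manifold identity to ambient coordinates and read off the covariance blocks.

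## B Velocity Lipschitz proofs

**Proof of Proposition 2.1.** The Gaussian vectors $X_t-tY=(1-t)X_0+t\sigma\xi$ and $\sigma\xi-X_0$ are jointly independent of $Y$. The first has covariance $\sigma_t^2I_d$, and their cross-covariance is $-\lambda_t\sigma_t^2I_d$. Hence
$$\mathbb E[X_1-X_0\mid X_t,Y]=Y-\lambda_t(X_t-tY).$$
Since $1+t\lambda_t=(1-t)/\sigma_t^2$,
$$v_t^\star(x)=-\lambda_tx+\frac{1-t}{\sigma_t^2}\,\mathbb E[Y\mid X_t=x].$$
Up to normalization, the conditional law of $Y$ depends on $x$ only through the factor $e^{t\langle x,y\rangle/\sigma_t^2}$. Differentiating under the integral over the compact set $\mathcal M$ shows that its mean has Jacobian $(t/\sigma_t^2)\operatorname{Cov}(Y\mid X_t=x)$. □

**Proof of Proposition 3.1.** Write $D=y-y_0$ and $\theta=\varrho/\tau<1$. The posterior is proportional to $W\mu$, where
$$W(y):=\exp\Big(-\frac{\|D\|^2-2\langle\rho,D\rangle}{2\varepsilon^2}\Big).$$
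By (1), $|2\langle\rho,D\rangle|\le\theta\|D\|^2$ for every $y\in\mathcal M$. Thus $W\ge e^{-1}$ on $B(y_0,\varepsilon)$, while $W\le e^{-(1-\theta)(j-1)^2/2}$ on the shell $(j-1)\varepsilon\le\|D\|<j\varepsilon$. By (2),
$$\frac{\int\|D\|^mW\,\mathrm d\mu}{\int W\,\mathrm d\mu}\le\varepsilon^m\cdot eN\sum_{j\ge1}j^{m+k}e^{-(1-\theta)(j-1)^2/2}=:C_m\varepsilon^m.$$
The variance in any unit direction is at most $\mathbb E_{z,\varepsilon}\|Y-y_0\|^2$, which gives the covariance bound. □

**Proof of Theorem 3.2.** Both $1-t$ and $t\sigma^2$ lie in $[0,\sigma_t]$, so $|\lambda_t|\le1/\sigma_t$. By (3),
$$\sigma_t\|\nabla_xv_t^\star(x)\|_{\rm op}\le1+\frac t{\sigma_t^2}\|\operatorname{Cov}(Y\mid X_t=x)\|_{\rm op}.$$
For $t<t_{\rm tube}$, use $\sigma_t\ge1-t_{\rm tube}$ and the bound $\operatorname{diam}(\mathcal M)^2/4$ on the covariance of any law on $\mathcal M$. For $t\ge t_{\rm tube}$ and $x\in\mathcal M_r$,
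$$\operatorname{dist}(x/t,\mathcal M)<\frac{r+(1-t)R_{\mathcal M}}t\le\varrho,$$
so Proposition 3.1 bounds the covariance by $C_2\sigma_t^2/t^2$. This proves (6). Finally, if $r\le\varrho/2$, then $t_{\rm tube}\ge R_{\mathcal M}/(R_{\mathcal M}+\varrho)$ and $1-t_{\rm tube}\ge\varrho/(2R_{\mathcal M}+2\varrho)$. □

## C Anisotropic Jacobian proofs

**Proof of Lemma 4.1.** Let $q$ be the density of the law (4) with respect to $\operatorname{Vol}_{\mathcal M}$. Then
$$\nabla_{\mathcal M}\log q=\nabla_{\mathcal M}\log f-\varepsilon^{-2}P_T(y)(y-z).$$
The coordinate function $y_i$ has gradient $P_T(y)e_i$, so
$$\operatorname{div}_{\mathcal M}(gq\,\nabla_{\mathcal M}y_i)=q\,\langle e_i,\nabla_{\mathcal M}g-\varepsilon^{-2}gF\rangle.$$
The left side integrates to zero because $\mathcal M$ is compact and has no boundary. □

**Proof of Proposition 4.2.** Write $\mathbb E=\mathbb E_{z,\varepsilon}$, $\Sigma=\Sigma_{z,\varepsilon}$ and $D=y-y_0$. Inside expectations, functions of $y$ are evaluated at $Y$. All implied constants depend only on $r_0,\mathcal M,f$. The operator $A:=I-S$ on $T_{y_0}\mathcal M$ satisfies $\|A^{-1}\|_{\rm op}\le(1-r_0/\tau)^{-1}$.

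*Step 1: $PF$ is nearly affine.* By a partition of unity, $P_T$ and $b$ extend to compactly supported maps on $\mathbb R^d$ of class $C^2$ and $C^1$, respectively. Fix such extensions, and let $L$ be the derivative of the first at $y_0$. For all $y\in\mathcal M$,
$$P_T(y)=P+L(D)+O(\|D\|^2),\qquad b(y)=b(y_0)+O(\|D\|). \tag{10}$$
Differentiating $P_TV=V$ for a tangent field $V$ gives the classical formula $L(u)v=\mathrm{II}_{y_0}(u,v)$ for $u,v\in T_{y_0}\mathcal M$. As $L(u)$ is symmetric, $PL(u)\rho=Su$. We also have $P\rho=0$, and $D=PD+O(\|D\|^2)$ by (1). Therefore
$$PP_T(y)\rho=SPD+O(\|\rho\|\|D\|^2).$$
Next, $P_T(y)P_N(y)=0$, and (1) at the point $y$ gives $P_N(y)D=O(\|D\|^2)$. Therefore
$$PP_T(y)D=PD-\big(P-P_T(y)\big)P_N(y)D=PD+O(\|D\|^3).$$
Since $y-z=D-\rho$, these estimates combine to
$$PF(y)=APD-\varepsilon^2Pb(y_0)+\eta(y),\qquad \eta=O\big(\|D\|^3+\|\rho\|\|D\|^2+\varepsilon^2\|D\|\big). \tag{11}$$
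By (5),
$$(\mathbb E\|\eta\|^2)^{1/2}=O(\varepsilon^3+\|\rho\|\varepsilon^2). \tag{12}$$

*Step 2: the constant test function.* Taking $g=1$ in (7) gives $\mathbb EF=0$. By (11) and (12), $AP\,\mathbb ED=O(\varepsilon^2)$. By (1) and (5), $Q\,\mathbb ED=O(\varepsilon^2)$. Thus $\mathbb ED=O(\varepsilon^2)$, which is the claim about the mean. Averaging (10) now gives
$$\mathbb EP_T(Y)=P+O(\varepsilon^2). \tag{13}$$

*Step 3: linear test functions.* For a unit vector $a\in\mathbb R^d$, take $g(y)=\langle a,y-\mathbb EY\rangle$. Then $\mathbb Eg=0$, $\mathbb E[gD]=\Sigma a$ and $\nabla_{\mathcal M}g=P_T(y)a$. Applying $P$ to (7) and using (11) and (13), we obtain
$$AP\Sigma a+\mathbb E[g\eta]=\varepsilon^2Pa+O(\varepsilon^4).$$
Let $\Gamma:=\varepsilon^{-2}\Sigma-A^{-1}P$, a symmetric matrix. By Cauchy–Schwarz and (12),
$$P\Gamma a=O\big(\varepsilon^2+(\varepsilon+\|\rho\|)(\mathbb Eg^2)^{1/2}\big). \tag{14}$$
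Here $\mathbb Eg^2=\langle a,\Sigma a\rangle\le\mathbb E\langle a,D\rangle^2$. By (5) this is $O(\varepsilon^2)$ for every $a$, so $P\Gamma=O(\varepsilon^2+\|\rho\|\varepsilon)$.

For normal $a$, (1) and (5) give the better bound $\langle a,\Sigma a\rangle=O(\varepsilon^4)$. This yields $Q\Gamma Q=O(\varepsilon^2)$ directly, and $P\Gamma Q=O(\varepsilon^2)$ through (14). Hence $\Gamma Q=O(\varepsilon^2)$. The identity $\Gamma=P\Gamma+(\Gamma Q)^\top$ completes the proof of (8). □

**Proof of Theorem 4.3.** We have $\kappa>0$, because at a point $y\in\mathcal M$ of maximal norm every unit tangent vector $u$ satisfies $1+\langle y,\mathrm{II}_y(u,u)\rangle\le0$. With $K$ from Proposition 4.2, set
$$C_{\rm sc}:=3K,\qquad \sigma_0:=\min\Big\{\frac12,\ \frac1{24K},\ \frac\kappa{5K}\Big\}.$$
Put $z=x/t$, $\varepsilon=\sigma_t/t$ and $\beta=(1-t)/(t\sigma_t^2)$. The condition $t\ge t^\star$ gives $t\ge2/3$ and $(1-t)/t\le\sigma$. Consequently,
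$$\frac\sigma2\le\sigma_t\le\varepsilon\le\sqrt2\,\sigma<1,\qquad K\varepsilon\le\frac\kappa3,\qquad \beta\le\frac3{2\sigma_t},\qquad \beta\varepsilon^2=\frac{1-t}{t^3}\le3\sigma.$$
The condition $t\le t^\dagger$ gives $(1-t)-t\sigma^2\ge\sigma^2/2$, so $\lambda_t\ge1/4$.

By (3), the symmetric matrix $J:=\nabla_xv_t^\star(x)$ equals $-\lambda_tI_d+\beta\Sigma_{z,\varepsilon}/\varepsilon^2$. Since $\beta-\lambda_t=1/t$, (8) gives
$$J=\frac1tP-\lambda_tQ+\beta S(I-S)^{-1}P+\beta\Gamma.$$
From $\|S\|_{\rm op}\le\kappa r<1/4$ we get $\|S(I-S)^{-1}\|_{\rm op}\le4\kappa r/3$. For a unit tangent vector $u$ and a unit normal vector $w$, it follows that
$$\begin{aligned}
\langle u,Ju\rangle&\le\frac1t+K\beta\varepsilon^2+\beta r\Big(\frac{4\kappa}3+K\varepsilon\Big)\le\frac32+C_{\rm sc}\sigma+\frac{5\kappa r}{2\sigma_t}\le L_T(t),\\
|\langle u,Jw\rangle|&\le K\beta\varepsilon^2\le C_{\rm sc}\sigma\le c_{TN}(t),\\
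\langle w,Jw\rangle&\le-\lambda_t+C_{\rm sc}\sigma\le-\lambda_t+\frac18\le-\frac{\lambda_t}2.
\end{aligned}$$
Expanding the quadratic form proves (9). □

## D Score and Hessian proofs

**Proof of Corollary 5.1.** Put $\varepsilon=\sigma_t/t$. Differentiating the Gaussian mixture $p_t$ gives Tweedie's formulas
$$\nabla\log p_t(x)=\frac{t(\mathbb E_{z,\varepsilon}Y-z)}{\sigma_t^2},\qquad \nabla^2\log p_t(x)=\frac{\varepsilon^{-2}\Sigma_{z,\varepsilon}-I_d}{\sigma_t^2}. \tag{15}$$
Apply Proposition 4.2, set $\Xi=\Gamma/\sigma_t^2$, and use $t\ge1/2$. □

**Proof of Proposition 5.2.** Choose a closed embedded $C^3$ curve that is symmetric under $y_1\mapsto-y_1$ and agrees near the origin with the graph of $h(y_1)=|y_1|^{3+\gamma}$. It has positive reach, and Assumption 1 holds with $\kappa=1/\tau$. By (1), the point nearest to $z=\delta e_2$ is the origin. Since $h''(0)=0$ and $f$ is constant, $S=0$ and $b(0)=0$.

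Near the origin,
$$y_1\langle e_1,P_T(y)(y-z)\rangle=\frac{y_1^2+y_1h'(y_1)(h(y_1)-\delta)}{1+h'(y_1)^2}=y_1^2-(3+\gamma)\delta|y_1|^{3+\gamma}+O(\|y\|^4).$$
Also $\langle e_1,P_T(y)e_1\rangle=1+O(\|y\|^2)$ and $y_1b(y)=O(\|y\|^2)$. By compactness these three estimates hold on all of $\mathcal M$, with larger constants.

Take $g(y)=y_1$ and $\varepsilon=\sigma$ in the first coordinate of (7). Together with (5), this gives
$$\mathbb E_{z,\sigma}Y_1^2=\sigma^2+(3+\gamma)\delta\,\mathbb E_{z,\sigma}|Y_1|^{3+\gamma}+O(\sigma^4).$$
In particular, $\mathbb E_{z,\sigma}Y_1^2\ge\sigma^2/2$ for small $\sigma$. Jensen's inequality then gives $\mathbb E_{z,\sigma}|Y_1|^{3+\gamma}\ge\sigma^{3+\gamma}/4$. By symmetry $\mathbb E_{z,\sigma}Y_1=0$, so (15) at $t=1$ yields
$$\langle e_1,\nabla^2\log p_1(z)\,e_1\rangle=\frac{\mathbb E_{z,\sigma}Y_1^2-\sigma^2}{\sigma^4}\ge\frac{3\delta}4\,\sigma^{\gamma-1}-O(1).$$
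Since $\gamma<1$, the claim follows with $c=\delta/2$. □
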